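# The Price of Positivity in Deep Convolutional Networks: Sharp Limits on Simultaneous Entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

The correlations that a deep convolutional arithmetic circuit (ConvAC) can model across a partition of its inputs are bounded by a min-cut in its Tensor Network. For any one partition, the bound is reached with weights equal to 0 or 1. We ask whether a single network with nonnegative weights, the kind used in probabilistic modeling, can reach it on all partitions at once. It cannot, and we determine the attainable fraction for every Rényi entropy and every pooling size, in the limit of deep and wide networks. With pooling windows of size 2, the fraction is $1$ for orders $\alpha<1$ and $6\alpha/(9\alpha-1)$ for $\alpha\ge1$. This gives $3/4$ for the entanglement entropy and $2/3$ for the min-entropy, which determines the geometric measure. With $2\times2$ windows these values are $3/4$ and $1/2$. Our upper bound holds at every width, and the matching construction needs a width that does not depend on the depth. The loss disappears in wide networks if one allows either negative weights or pooling that mixes channels.

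## 1 Introduction

The inductive bias of a convolutional network can be described by the correlations it supports between regions of its input. For ConvACs (Cohen et al., 2016), Cohen and Shashua (2017) measured these correlations by matricization ranks. Levine et al. (2017) wrote the ConvAC as a Tensor Network (TN) of matrices and $\delta$ tensors, the latter expressing that pooling multiplies activations from the same channel. They proposed three measures of correlation: the Schmidt number, the entanglement entropy and the geometric measure. Building on Cui et al. (2016), they showed that for pooling windows of size 2, and channel numbers that are powers of one integer, the Schmidt number almost always equals a min-cut. They also observed that in this sense same-channel pooling costs nothing.

Their proof routes channels along disjoint paths, using weights in $\{0,1\}$. For the chosen partition, this maximizes all three measures. Maximal rank is a generic property, so one network with positive weights maximizes the Schmidt number of every partition. No such argument is available for the other two measures. Since data is usually correlated at several scales, we are led to the following question.

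*What fraction of the min-cut can one ConvAC with nonnegative weights attain on all partitions simultaneously?*

Nonnegative weights are the standard setting when a ConvAC serves as a mixture model (Sharir et al., 2016). We show that in this setting neighboring scales compete for the same channels, and we compute the resulting loss exactly.

Without sign constraints, min-cut formulas for all subsets at once are known for random TNs of large bond dimension (Hayden et al., 2016), including those with $\delta$ tensors (Walter and Witteveen, 2021). The closest work on positivity concerns random ensembles. Grover and Fisher (2015) found that typical positive wave functions have bounded Rényi entropies of order above one, although special positive states are highly entangled. Chen et al. (2025) found that a positive bias in a random TN suppresses the entanglement met during its contraction. Our bounds instead concern the best possible weights.

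Positivity is also known to limit expressiveness through the gap between rank and nonnegative rank (Glasser et al., 2019). That gap is visible across a single partition, whereas the obstruction found here appears only when partitions are compared. On the empirical side, Shao and Liu (2026) report that trained probabilistic circuits stay below their capacity for mutual information, a different measure from ours.

Our main construction uses a known method for bounding polynomial random matrices, in which a matrix moment inequality is iterated (see Bandeira et al., 2024, who trace it to Haagerup and Pisier). The resulting exponents are of the kind obtained for sparse graph matrices by Jones et al. (2021). We add an argument that makes such bounds hold for all partitions of an arbitrarily deep network at fixed width.

Sec. 2 fixes notation. Sec. 3 states the results and their implications, and sec. 4 concludes. Proofs are given in appendix A.

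## 2 Preliminaries

### 2.1 Convolutional Arithmetic Circuits

Fix a pooling size $P\ge2$ and a depth $L\ge2$. The case $P=4$ describes $2\times2$ windows. The network is the complete $P$-ary tree with root $o$ and $N=P^L$ leaves. Non-leaf nodes are called *hidden*, and they correspond to the $\delta$ tensors of the TN. We write $c'$ for the parent of a node $c$, and call the set of leaves in its subtree its *receptive field*.

Each hidden node $v$ carries a channel index $x_v\in[r]$, where $r\ge2$ is the *width*. Each leaf carries an index in $[M]$. The weights are a matrix $W_c$ for each $c\ne o$ and an output vector $g$. The convolutional weights tensor is

$$\psi(x_{\rm leaves})=\sum_{x_{\rm hidden}}g(x_o)\prod_{c\ne o}W_c(x_{c'},x_c).\tag{1}$$

The network is *nonnegative* if all its weights are. We assume $\psi\neq0$. As in Levine et al. (2017), weights may vary with location.

### 2.2 Measures of Entanglement and the Min-Cut

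Let $(A,B)$ be a partition of the leaves into nonempty sets. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of the matricization of $\psi$, normalized to sum to one. The Rényi entropy of order $\alpha$ is

$$S_\alpha(A)=\frac1{1-\alpha}\log\sum_i\lambda_i^\alpha ,$$

extended to $\alpha=0,1,\infty$ by limits. The Schmidt number is $e^{S_0}$, the entanglement entropy is $S_1$, and the geometric measure is $\sqrt{1-e^{-S_\infty}}$.

For $\alpha\ge1$ put $\beta=\alpha/(\alpha-1)$, with $1/\beta=0$ at $\alpha=1$ and $\beta=1$ at $\alpha=\infty$. The entropy $S_\alpha$ is nonincreasing in $\alpha$. The inequality $\sum_i\lambda_i^\alpha\ge\lambda_1^\alpha$ gives

$$S_\infty\ge S_\alpha/\beta.\tag{2}$$

We write $\|X\|_p$ for the Schatten $p$-norm of a matrix, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor.

Let $\kappa(A)$ be the least number of hidden nodes that meet every path from $A$ to $B$. By Menger's theorem, it is also the largest number of vertex-disjoint such paths. For $M\ge r$, the min-cut of Levine et al. (2017), in which edges at one $\delta$ tensor are counted once, equals $r^{\kappa(A)}$. Fixing the channels on a separating set leaves a matrix of rank at most one, so $S_\alpha(A)\le\kappa(A)\log r$. We define the *efficiency* of a network as

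$$\eta_\alpha=\min_{(A,B)}\frac{S_\alpha(A)}{\kappa(A)\log r}\in[0,1].$$

## 3 How the Signs of the Weights Affect the Expressiveness of a Deep Network

### 3.1 A Trade-off Between Scales

The simplest form of the obstruction resembles an entropic uncertainty relation.

**Claim 1.** *Consider a nonnegative ConvAC. If $A$ splits no pooling window of the first layer, then every partition $(A',B')$ satisfies*

$$S_{1/2}(A')+S_\infty(A)\le\frac NP\log r.$$

**Proof.** See appendix A.1. ∎

The right-hand side is the min-cut bound for the interleaved partition, and $S_1\le S_{1/2}$. A nonnegative network with maximal entropy across the interleaved partition is therefore *separable* across every partition into whole windows, such as the left-right partition.

### 3.2 Sharp Bounds on the Efficiency

Define $\theta_P(\alpha)=1$ for $0\le\alpha<1$. For $1\le\alpha\le\infty$ define

$$\theta_2(\alpha)=\frac{6\alpha}{9\alpha-1},\qquad \theta_P(\alpha)=\min\left\{\frac{(P-1)\alpha}{(P+1)\alpha-1},\ \frac{\alpha}{2\alpha-1}\right\}\quad(P\ge3).$$

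**Theorem 2.** *Let $1\le\alpha\le\infty$. There is a constant $C=C(P,\alpha)$ such that every nonnegative ConvAC, for all $r$, $M$ and $L$, satisfies*

$$\eta_\alpha\le\theta_P(\alpha)+\begin{cases}CL^2/N,&P=2,\\ C(\log L)/L,&P\ge3.\end{cases}$$

**Proof.** See appendix A.1. ∎

**Theorem 3.** *Let $0\le\alpha\le\infty$ and $\varepsilon>0$. There is $r_*=r_*(P,\alpha,\varepsilon)$ such that for every $r\ge r_*$ and every $L$, some nonnegative ConvAC with $M=r$ satisfies $\eta_\alpha\ge\theta_P(\alpha)-\varepsilon$.*

**Proof.** See appendices A.2 and A.3. ∎

The best efficiency therefore tends to $\theta_P(\alpha)$ as width and depth grow, at any relative rate.

| Pooling size | $S_0$ | $S_1$ | $S_2$ | $S_\infty$ |
|---|---|---|---|---|
| $2$ | $1$ | $3/4$ | $12/17$ | $2/3$ |
| $3$ | $1$ | $2/3$ | $4/7$ | $1/2$ |
| $2\times2$ | $1$ | $3/4$ | $2/3$ | $1/2$ |

To see informally where $3/4$ comes from, take $P=2$ and $0/1$ matrices of density $r^{-t}$. Without cancellations, two channels have orthogonal states only if their supports are disjoint. Each child reveals $t\log r$ nats about the channel of its parent, so keeping $r$ channels distinguishable requires $t\ge1/2$. Two adjacent nodes then have at most $r^{2-t}\le r^{3/2}$ joint states, while the min-cut counts $r^2$.

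### 3.3 Implications: The Cost of Same-Channel Pooling

Nonnegativity and same-channel pooling are each harmless on their own.

**Claim 4.** *Fix $P$ and $L$, and let $M=r=4^m$ with $m$ sufficiently large. There is a tensor with $S_\alpha(A)=\kappa(A)\log r$ for all $A$ and $\alpha$ that is realized both by a ConvAC of width $r$ with signed weights, and by a TN on the same tree with bond dimension $r$ and general nonnegative tensors.*

**Proof.** See appendix A.4. ∎

Theorem 2 holds at all widths, so it can be read as a requirement on channel numbers. With size-2 or $2\times2$ windows, a nonnegative ConvAC needs width $r^{4/3-o(1)}$ merely to match the entanglement entropies of this tensor, where $o(1)$ vanishes with depth. To match its geometric measures, it needs width $r^{3/2-o(1)}$ and $r^{2-o(1)}$, respectively.

## 4 Discussion

The min-cut describes what an architecture can do for one partition at a time. Under nonnegative weights, it overstates what one function can do for all of them, by a factor that we have determined exactly. Ranks cannot detect this loss, nor can any Rényi entropy of order below one. For a designer who needs nonnegative parameters, the results give a reason to let pooling mix channels.

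Theorem 2 covers shared weights as a special case. Our construction for $\alpha\ge1$ uses location-dependent weights, and we do not know whether sharing lowers the constants. We have also not treated unequal widths or optimized $r_*$.

## Appendix A. Deferred Proofs

### A.1 Upper Bound on the Efficiency

We attach a number $\Delta_c$ to each edge between hidden nodes. Lemma 5 shows that high entanglement across some partitions forces these numbers up. Lemmas 6 and 7 show that high entanglement across others forces them down. Throughout, $w=\log r$.

*Normalization.* Let $u_{v,x}$ be the tensor computed by the subtree of $v$ in channel $x$. At a leaf it is a basis vector. At a hidden node,

$$u_{v,x}=\bigotimes_{c:\,c'=v}a_{c,x},\qquad a_{c,x}=\sum_yW_c(x,y)u_{c,y}.$$

Discard channels with $u_{v,x}=0$. Working upwards, rescale the rows of each $W_c$, compensating in the next matrix or in $g$, so that all $a_{c,x}$ and $u_{v,x}$ have norm one. Finally scale $g$ so that $\|\psi\|=1$.

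Let $\psi_x$ be the term of (1) belonging to an assignment $x$ of the hidden nodes. By nonnegativity, $\mu(x)=\langle\psi,\psi_x\rangle$ is a probability distribution, and $\mu(x)=0$ only if $\psi_x=0$. For hidden $c\ne o$, let $\mu_c(\cdot\mid\cdot)$ be the conditional law of $x_c$ given $x_{c'}$. Put

$$R_c=\frac{W_c(x_{c'},x_c)}{\mu_c(x_c\mid x_{c'})},\qquad\Delta_c=2\,\mathbb E_\mu\log R_c.$$

**Lemma 5.** *Let $D$ be a set of hidden nodes meeting every path from $A$ to $B$. Suppose it has $n$ connected components, and that the top node of one is never an ancestor of the top node of another. Let $D^-$ be $D$ without these top nodes. Then*

$$S_\alpha(A)\le nw+\sum_{c\in D^-}\Delta_c+\mathrm{err}(|D|),$$

*where $\mathrm{err}(m)=2\beta$ for $\alpha>1$, and $\mathrm{err}(m)=2\log(1+mw)+5$ for $\alpha=1$.*

**Proof.** Call the top nodes $v_1,\dots,v_n$, and write $\psi=\sum_z b_z\otimes\bigotimes_i u_{v_i,z_i}$. All cross terms in $\|\psi\|^2$ are nonnegative. Hence $\sum_z\|b_z\|^2\le1$, and so $\sum_z\|b_z\|\le r^{n/2}$.

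Fix the channels on $D$, with values $z$ at the top nodes. The corresponding part of $\psi$ is $\prod_{c\in D^-}W_c(x_{c'},x_c)$ times the tensor product of $b_z$ with unit vectors $a_{c,x_{c'}}$. Each factor is supported on leaves from one side of the partition. This part therefore has rank at most one and norm $\|b_z\|\prod_{D^-}W_c$.

Let $Y=nw+2\sum_{D^-}\log R_c$, and let $\psi^s$ be the sum of the $\psi_x$ with $Y\le s$. All Schatten norms below refer to the partition $(A,B)$. On the event $Y\le s$ we have $\prod W_c\le e^{s/2}r^{-n/2}\prod\mu_c$. Summing over the channels on $D$, and using $0\le\psi^s\le\psi$ entrywise, we get

$$\|\psi^s\|_1\le e^{s/2},\quad\|\psi^s\|\le1,\quad\langle\psi,\psi^s\rangle=\mu(Y\le s),\quad\|\psi-\psi^s\|^2\le\mu(Y>s).$$

Suppose $\alpha>1$. Hölder's inequality and interpolation give

$$\mu(Y\le s)\le\|\psi\|_{2\alpha}\,\|\psi^s\|_1^{1/\beta}\,\|\psi^s\|_2^{1/\alpha}\le e^{(s-S_\alpha)/(2\beta)}.$$

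Integrating over $s\le S_\alpha$ yields $\mathbb EY\ge S_\alpha-2\beta$, as required.

Suppose $\alpha=1$. Let $\phi_s$ be the part of the Schmidt decomposition of $\psi$ with $\lambda_i<e^{-s}$, and put $T(s)=\|\phi_s\|^2$. Then $S_1=\int_0^\infty T(s)\,ds$. For $h>0$, splitting $\psi$ into $\psi^{s-h}$ and the remainder gives

$$T(s)=\langle\phi_s,\psi\rangle\le e^{-h/2}+\sqrt{T(s)\,\mu(Y>s-h)}.$$

Thus $T(s)\le2e^{-h/2}+\mu(Y>s-h)$.

Put $\omega=|D|w$ and $h=2\log(1+\omega)$. The rank is at most $e^\omega$, so $\int_\omega^\infty T\le1$. Integrating the previous bound over $[0,\omega]$ gives $S_1\le3+h+\mathbb EY_+$. Finally, $\mu(Y\le s)\le\|\psi^s\|_1\le e^{s/2}$ implies $\mathbb EY_-\le2$. ∎

**Lemma 6.** *Let $U$ be a nonempty set of hidden nodes that is closed under taking parents and siblings. Let $\partial U$ consist of its nodes with no child in $U$. If $A$ is a union of receptive fields of nodes in $\partial U$, then*

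$$\sum_{c\in U\setminus\{o\}}\Delta_c\le|\partial U|\,w-S_\infty(A).$$

**Proof.** Let $h_v$ be the entrywise maximum of $u_{v,x}$ over $x$. Then $\|h_v\|^2\le r$, and $\langle h_v,u_{v,x}\rangle\ge1$ for every $x$. The tensor $\bigotimes_{v\in\partial U}h_v$ has rank one across $(A,B)$, so

$$Z:=\sum_{x_U}g(x_o)\prod_{c\in U\setminus\{o\}}W_c\ \le\ \Big\langle\psi,\bigotimes_{v\in\partial U}h_v\Big\rangle\ \le\ e^{-S_\infty(A)/2}\,r^{|\partial U|/2}.\tag{3}$$

The distribution $\nu(x_U)=\mu(x_o)\prod_c\mu_c(x_c\mid x_{c'})$ has the same marginals as $\mu$ at the root and on each edge. Jensen's inequality under $\nu$ gives

$$\log Z\ge\mathbb E_\mu\log\frac{g(x_o)}{\mu(x_o)}+\frac12\sum_c\Delta_c.$$

The first term is nonnegative, because $\mu(x_o)=g(x_o)\langle\psi,u_{o,x_o}\rangle\le g(x_o)$. ∎

**Proof (of claim 1).** Take $U$ to be all hidden nodes. Each $\psi_x$ is a product over the leaves, and $Z=\sum_x\|\psi_x\|$. Hence $S_{1/2}(A')\le2\log Z$ for every $A'$. Now apply (3). ∎

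**Lemma 7.** *If $A$ is the receptive field of a hidden node $c\ne o$, then $\Delta_c\le w-S_\infty(A)$.*

**Proof.** Write $\psi=\sum_xb_x\otimes a_{c,x}$, and let $\rho(x)=\sum_yW_c(x,y)$. With $h_c$ as above, $\langle h_c,a_{c,x}\rangle\ge\rho(x)$. Contracting $\psi$ with $h_c$ and using nonnegativity,

$$\sqrt r\,e^{-S_\infty(A)/2}\ge\Big\|\sum_x\rho(x)b_x\Big\|\ge\Big\|\sum_x\rho(x)\,b_x\otimes a_{c,x}\Big\|\ge\mathbb E_\mu\,\rho(x_{c'}).$$

The last step takes the inner product with $\psi$. To finish, note that $\mathbb E\rho\ge\mathbb ER_c\ge e^{\Delta_c/2}$. ∎

**Proof (of theorem 2).** Put $s=\eta_\alpha w\le w$, so that $S_\alpha(A)\ge s\kappa(A)$ for all $A$.

*The case $P=2$.* Fix a depth $1\le j\le L-2$. Choose one node $v$ from each sibling pair at that depth, and one child $c$ of each chosen $v$. Let $A$ contain the receptive fields of the first child of each $c$ and of the sibling of each $c$.

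The chosen nodes form a set $D$ as in lemma 5, with $n=2^{j-1}$ components. Each component supplies two disjoint paths from $A$ to $B$. One has top node $c$. The other runs from the sibling of $c$ through $v$ to the sibling of $v$. Therefore

$$\sum_{\text{chosen }c}\Delta_c\ge n(2s-w)-\mathrm{err}(N).$$

The four left/right choices for $v$ and $c$ cover each node at depth $j+1$ once.

For a child $c$ of the root, take $D=\{o,c\}$ and let $A$ be the receptive field of a child of $c$. Lemma 5 gives $\Delta_c\ge s-w-\mathrm{err}(N)$. Summing over all $N-2$ non-root hidden nodes,

$$\sum_c\Delta_c\ge N(2s-w)-4w-4L\,\mathrm{err}(N).$$

Now apply lemma 6 to all hidden nodes and the partition $AABBAABB\cdots$, which has $\kappa\ge N/4$. By (2),

$$\sum_c\Delta_c\le\frac N2w-\frac{Ns}{4\beta}.$$

Together these give

$$\Big(2+\frac1{4\beta}\Big)s\le\frac32w+\frac{4w+4L\,\mathrm{err}(N)}N .$$

This proves the bound, since $\frac{3/2}{2+1/(4\beta)}=\frac{6\alpha}{9\alpha-1}$ and $\mathrm{err}(N)=O(Lw)$.

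*The case $P\ge3$.* Choose a downward path of hidden nodes $o=v_0,\dots,v_{L-1}$ uniformly at random. Let $\bar\Delta$ be the expectation of $\sum_{j\ge1}\Delta_{v_j}$.

Put the receptive field of one off-path child of each $v_j$ in $A$. Each $v_j$ has a second off-path child, so $\kappa(A)\ge L$. Lemma 5, with $D$ the path, gives

$$\bar\Delta\ge Ls-w-\mathrm{err}(L).$$

Next let $U$ consist of $o$ and all children of $v_0,\dots,v_{L-2}$. The expectation of $\sum_{U\setminus\{o\}}\Delta_c$ is $P\bar\Delta$. Define $A$ as before, using only $j\le L-2$. Lemmas 6 and 7, with (2), give respectively

$$P\bar\Delta\le\big((P-1)(L-1)+1\big)w-\frac{(L-1)s}\beta,\qquad\bar\Delta\le(L-1)\Big(w-\frac s\beta\Big).$$

Hence $(P+1/\beta)s\le(P-1)w$ and $(1+1/\beta)s\le w$, each up to $O(w\log L/L)$. These are the two terms in $\theta_P(\alpha)$. ∎

### A.2 Lower Bound for Orders at Least One

It suffices to treat $1<\alpha<\infty$. The case $\alpha=1$ follows from monotonicity as $\alpha\downarrow1$, and the case $\alpha=\infty$ follows from (2) as $\alpha\to\infty$.

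We first choose sparse weights for which every subtree obeys a norm bound, with a constant loss per vertex (lemma 8). We then show that long paths can be cut cheaply (lemma 9). This reduces any partition to a forest with $O(\kappa)$ vertices, on which the bound is evaluated (lemma 10).

Write $\theta=\theta_P(\alpha)$. Set $t=2-2\theta$ if $P=2$, and $t=1-\theta$ if $P\ge3$. Then $1/P<t<1$, and substitution gives

$$P=2:\qquad 2-t=2\theta,\quad1-t\ge\theta/2,\quad\beta(2t-1)=\theta/2,\quad\beta t\ge\theta;\tag{4}$$

$$P\ge3:\qquad 1-t=\theta,\quad\beta(Pt-1)\ge\theta,\quad\beta t\ge\theta.\tag{5}$$

Put $q=r^{-t}$ and $d=rq$. Fix an integer $k$ with $k\min\{1-t,Pt-1\}\ge2$ and $(k-1)(1-t)>4$. Fix also a large exponent $\tilde p\ge2$. Constants below may depend on $P,\alpha,\tilde p$, but not on $r$ or $L$.

We arrange for every hidden node to have degree $P+1$.

- If $P=2$, set $g\equiv1$ and make the matrix of one child of the root the identity. Contracting that edge gives a root with three children. Disjoint paths stay disjoint, since a path through the old root contains both its children. So $\kappa$ does not decrease, and we work in the contracted tree.
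- If $P\ge3$, regard $g$ as the weight of an extra edge whose only endpoint is the root. It belongs to every subtree containing the root.

*Marked forests.* Let $F=(V,E)$ be a subforest in which each vertex carries a subset of the marks $\{A,B\}$. Define

$$X_F=\sum_{x\in[r]^V}\Big(\prod_{e\in E}W_e(x)\Big)\,\mathbf e_{x_A}\mathbf e_{x_B}^{\top},$$

where $x_A$ and $x_B$ list the indices at vertices with the respective mark. Marking the leaves of the whole tree by a partition gives the matricization of $\psi$.

A *labeling* gives each edge a subset of the marks, and adds these marks to its endpoints. Let $V_i$ and $E_i$ be the vertices and edges that then have $i$ marks. Give a vertex with $0,1,2$ marks the factor $r,r^{1/2},r^{1/p}$, respectively, and an edge the factor $q,q^{1/2},q^{1/p}$. Let $\Xi_p(F)$ be the largest product of these factors over all labelings. Explicitly,

$$\log_r\Xi_p(F)=\frac{|V|-t|E|}2-\min\left[\Big(\frac12-\frac1p\Big)\big(|V_2|-t|E_2|\big)+\frac{t|E_0|-|V_0|}2\right].\tag{6}$$

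We use the noncommutative Rosenthal inequality (Junge and Xu, 2008, Theorem 2.1). For $2\le p<\infty$ and independent mean-zero random matrices $Y_i$,

$$\mathbb E\Big\|\sum Y_i\Big\|_p^p\le C_p\Big(\Big\|\big(\textstyle\sum\mathbb EY_i^\top Y_i\big)^{1/2}\Big\|_p^p+\Big\|\big(\sum\mathbb EY_iY_i^\top\big)^{1/2}\Big\|_p^p+\sum\mathbb E\|Y_i\|_p^p\Big).$$

**Lemma 8.** *There is a constant $K\ge1$ such that, for all large $r$ and every $L$, the remaining weights can be chosen in $\{0,1\}$ with the following properties.*

*(a) Every marked forest satisfies $\|X_F\|_p\le K^{|V|}\Xi_p(F)$ for $p\in\{2\alpha,\tilde p\}$.*

*(b) Every $W_c$ has row and column sums within $d^{3/4}$ of $d$, and $\|W_c-qJ\|_\infty\le d^{3/4}$, where $J$ is the all-ones matrix. Also $\sum_xg(x)\ge d/2$.*

*(c) For each $v\ne o$, let $G_v$ be the Gram matrix of the unnormalized tensors $u_{v,x}$. For some $\gamma_v>0$, its diagonal lies in $[\gamma_v,2\gamma_v]$ and its off-diagonal row sums are at most $\gamma_v/(10P)$.*

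**Proof.** For each of the two exponents define

$$\Phi_v=\sum_FK^{-|V(F)|}\big(\|X_F\|_p/\Xi_p(F)\big)^p,$$

where $F$ ranges over marked connected subtrees with top node $v$. Both $\|X_F\|_p$ and $\Xi_p(F)$ are multiplicative over components, so (a) follows if all $\Phi_v\le1$.

For a single vertex, $\|X_F\|_p=\Xi_p(F)$. A leaf therefore has $\Phi_v=4/K$, and it has $G_v=I$. We proceed upwards. Suppose the subtrees of the children of $v$ have been fixed successfully. Draw the weights on the edges from $v$ to its children, and $g$ if applicable, as independent Bernoulli($q$) variables. We show that all requirements at $v$ hold with positive probability.

*Requirement (a).* Consider one new edge and condition on the others. Then $X_F=\sum_z\xi_zX_z$, where $z$ lists the indices at its endpoints and the $\xi_z$ are its weights. Separate the mean $q\sum_zX_z$, and apply Rosenthal's inequality to the rest.

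Since $\mathbb E|\xi_z-q|^m\le q$ for $m\ge2$, we obtain four terms. They involve the sum of the $X_z$, their vertical stack, their horizontal stack and their direct sum, with factors $q,q^{1/2},q^{1/2},q^{1/p}$. Up to zero rows and columns, these four matrices result from deleting the edge and adding $\emptyset,\{A\},\{B\},\{A,B\}$ to the marks of its endpoints.

Repeat this for the at most $P+1$ new edges of $F$. For each labeling $\ell$ of these edges, what remains is the single vertex $v$ together with marked subtrees $F_c^\ell$ at the children present in $F$. The product of their $\Xi_p$ values and the edge factors is at most $\Xi_p(F)$. Hence

$$\mathbb E\Big(\frac{\|X_F\|_p}{\Xi_p(F)}\Big)^p\le C\sum_\ell\prod_c\Big(\frac{\|X_{F_c^\ell}\|_p}{\Xi_p(F_c^\ell)}\Big)^p.$$

A given family $(F_c^\ell)$ arises from boundedly many pairs $(F,\ell)$. Summing over $F$ gives

$$\mathbb E\Phi_v\le C'K^{-1}\prod_c(1+\Phi_c)\le C'2^{P+1}/K,$$

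with $C'$ independent of $K$. For large $K$, Markov's inequality gives $\Phi_v\le1$ for both exponents with probability at least $1/2$.

*Requirement (b).* As $d$ is a positive power of $r$, this holds with probability $1-o(1)$ by the scalar and matrix Bernstein inequalities (Tropp, 2012). The latter bounds the probability that $\|W_c-qJ\|_\infty>s$ by $2r\exp(-s^2/(2d+2s/3))$.

*Requirement (c).* Scale the children's Gram matrices so that $\gamma_c=1$. If $w_c(x)$ denotes row $x$ of $W_c$, then

$$G_v(x,y)=\prod_cw_c(x)^\top G_c\,w_c(y).$$

Put $\tau_c=q\operatorname{tr}G_c\in[d,2d]$. By Chernoff's bound, with probability $1-o(1)$ the diagonal of $G_c$ contributes $(1+o(1))\tau_c$ to $w_c(x)^\top G_cw_c(x)$ for every $x$. By (b), the rest of $G_c$ contributes at most $\tau_c/(5P)$. Since $(1+1/(5P))^P<1.3$, the diagonal requirement holds with $\gamma_v=0.9\prod_c\tau_c$.

Now fix $x$ and condition on rows $w_c(x)$ of sum at most $2d$. The vector $G_cw_c(x)$ has entries at most $3$ and sum at most $6d$. For $y\ne x$, the variables $Z_c(y)=w_c(x)^\top G_cw_c(y)/d$ are independent, with means at most $6q$.

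Put $b=\min\{t,1-t\}/2$. By Chernoff's bound, all $Z_c(y)$ are at most $r^{-b}$, except with probability $\exp(-r^{\Omega(1)})$. The products $\prod_cZ_c(y)$, truncated at $r^{-b}$, are independent over $y$. Their total mean is at most $r(6q)^P=o(1)$, because $Pt>1$. A second Chernoff bound shows that their sum is at most $1/(20P)$, with the same kind of failure probability. A union bound over $x$ completes (c). ∎

Fix these weights, and put $Q(X)=\|X\|_{2\alpha}/\|X\|_2$. For the matricization $X$ of $\psi$ we have $S_\alpha=-2\beta\log Q(X)$.

For a nonnegative matrix $\Gamma$ with nonzero columns, let $\operatorname{dist}(\Gamma)$ be $\|\Gamma\|_\infty$ divided by its smallest column norm. For nonnegative $X\ne0$,

$$Q\big((\Gamma\otimes I)X\big)\le\operatorname{dist}(\Gamma)\,Q(X).\tag{7}$$

Indeed, the numerator grows by a factor of at most $\|\Gamma\|_\infty$. In the squared denominator, the off-diagonal entries of $\Gamma^\top\Gamma$ contribute nonnegative terms and may be dropped. The same holds when $\Gamma$ acts on the columns.

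By (c), the matrix with columns $u_{v,x}$ has $\operatorname{dist}\le\sqrt3$. Thus a subtree whose leaves all have the same mark can be *pruned*, that is, replaced by its root with that mark, at the cost of a factor $\sqrt3$ in $Q$. The next lemma lets us cut a path in the same way.

**Lemma 9.** *Let $v_1,\dots,v_k$ be a downward path of non-root hidden nodes, each taken with $P-1$ children off the path. Mark these children $A$, and mark $v_1$ and $v_k$ with $B$. The matrix $\Gamma$ of this marked tree satisfies $\operatorname{dist}(\Gamma)\le Cr^{kP/\tilde p}$.*

**Proof.** Here $|V|=kP$ and $|E|=kP-1$.

We first bound the columns from below. Write each path matrix as $qJ+H_i$, and expand the product of the $k-1$ matrices. The term containing only factors $qJ$ has entries $d^{k-1}/r$. The term containing none has norm at most $d^{3(k-1)/4}=o(d^{k-1}/r)$.

By (b), a product of $a\ge1$ matrices $H_i$ has row and column sums $o(d^a)$. Every other term therefore also has entries $o(d^{k-1}/r)$. Including the side children, every column of $\Gamma$ has sum at least $2^{-kP}d^{kP-1}/r$. Its entries are integers, so its squared norm is at least $2^{-kP}r^{|V|-t|E|-2}$.

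By (a) and (6) with $p=\tilde p$, it remains to show that every labeling satisfies

$$|V_2|-t|E_2|+t|E_0|-|V_0|\ge2.\tag{8}$$

A side child and its edge together contribute at least $0$. They contribute at least $t$ if the path vertex lacks the mark $A$, since the edge then has label $\emptyset$ or $\{B\}$.

Charge to $v_j$ its own contribution, those of its side children and their edges, and that of the edge to $v_{j-1}$ if $j\ge2$. The charge is at least:

- $1-t$ if $v_j$ has both marks;
- $(P-1)t$ if it has only $B$;
- $Pt-1$ if it has no mark, which requires $j\ge2$;
- $0$ if it has only $A$.

If no path vertex has only $A$, then (8) follows from the choice of $k$.

Otherwise, consider the portion from $v_1$ through the edge entering the first vertex that has only $A$. This portion contributes at least $1$. That is clear if $v_1$ has both marks. If $v_1$ has only $B$, let $v_j$ be the first vertex carrying $A$. If $v_j$ also has $B$, its charge is at least $1$, as the edge entering it is not in $E_2$. If not, that edge is in $E_0$, and together with $v_1$ it gives $Pt>1$.

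Symmetrically, a disjoint portion starting at $v_k$ contributes at least $1$. The charges between these portions are nonnegative, which proves (8). ∎

**Lemma 10.** *Let $F$ be a marked forest in which each marked vertex has one mark and degree $1$, and all other vertices have degree $P+1$. If $F$ contains $\kappa$ disjoint paths between oppositely marked vertices, then*

$$Q(X_F)\le(2K)^{|V|}\,r^{-\theta\kappa/(2\beta)}.$$

**Proof.** The entries of $X_F$ are nonnegative integers, so $\|X_F\|_2^2$ is at least their sum. Assigning indices downwards and using (b), this sum is at least $2^{-|E|}r^{|V|-t|E|}$. By (a) and (6), it suffices to show that every labeling satisfies

$$\big(|V_2|-t|E_2|\big)+\beta\big(t|E_0|-|V_0|\big)\ge\theta\kappa.\tag{9}$$

Split the left side among three kinds of *obstacles*.

- A component of $V_2$ with $n$ vertices, together with its edges in $E_2$. It contributes at least $n-t(n-1)$ if $P=2$. It contributes at least $n(1-t)$ if $P\ge3$, allowing for the extra root edge.
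- A component of $V_0$ with $n$ vertices, together with its $Pn+1$ incident edges, all of which are in $E_0$. It contributes $\beta(t+n(Pt-1))$.
- Any remaining edge of $E_0$. It contributes $\beta t\ge\theta$.

The endpoints of an edge outside $E_0$ share a mark. Each of the $\kappa$ paths therefore contains an edge of $E_0$ or a vertex of $V_2$. So it meets a component of one of the first two kinds, or uses an edge of the third kind. It suffices that each obstacle contributes at least $\theta$ per such path. This is immediate for the third kind.

For $P\ge3$, a component with $n$ vertices meets at most $n$ paths, and (5) finishes the proof.

For $P=2$, attach an extra edge to each originally marked vertex and extend the paths along these edges. A connected set of $n$ vertices has at most $n+2$ outgoing edges, and every path meeting it uses two. It thus meets at most $\lfloor n/2\rfloor+1$ paths.

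By (4), a component of $V_0$ contributes at least $\theta(n/2+1)$. So does a component of $V_2$ with $n\ge2$, because $n-t(n-1)=2\theta+(n-2)(1-t)$. A single vertex of $V_2$ meets at most one path and contributes $1\ge\theta$. ∎

**Proof (of theorem 3 for $1<\alpha<\infty$).** Fix a partition and write $\kappa=\kappa(A)$. Call a node *pure*, of color $A$ or $B$, if its receptive field lies on that side. Otherwise call it *mixed*.

A non-root mixed node is *plain* if it has exactly one mixed child and its other children are pure of one color. We give it that color. A *run* is a maximal downward path of plain nodes of one color.

At most $\kappa$ nodes have pure children of both colors, since such nodes yield disjoint paths from $A$ to $B$. They include all mixed nodes without mixed children. Hence fewer than $\kappa$ nodes have two or more mixed children. Including the root, at most $2\kappa$ mixed nodes are not plain.

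At most $2\kappa$ edges join plain nodes of different colors. Indeed, these edges lie on disjoint paths of plain nodes, so at least half of them form a matching. The edges of that matching yield disjoint paths from $A$ to $B$. Every run ends above such an edge or above a non-plain mixed node. There are therefore at most $4\kappa$ runs.

Call a run *long* if it has at least $2k$ nodes. Its *middle* consists of all but its first $k$ and last $k$ nodes. We simplify the network in three steps.

1. Prune every maximal pure subtree, except those attached to the middle of a long run. There are $O(\kappa)$ prunings.
2. In each long run, delete the two end segments of $k$ nodes with their side children. Keep the two endpoints of each segment, marked with the color of the run. By (7) and lemma 9, each of these at most $8\kappa$ operations costs a factor $Cr^{kP/\tilde p}$.
3. The middle of each long run now lies in a separate component whose marks all agree. This component contributes a nonzero vector as a tensor factor. Deleting it does not change $Q$.

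The remaining forest $F$ has $O(\kappa)$ vertices and the degrees required by lemma 10.

To find $\kappa$ disjoint paths in $F$, regard only pure nodes and nodes of long runs as colored. Every original path from $A$ to $B$ contains a subpath with oppositely colored ends and uncolored interior. Every deleted edge had ends of the same color, so this subpath lies in $F$.

Lemma 10 now gives

$$S_\alpha(A)\ge\kappa\Big[\Big(\theta-\frac{16\beta kP}{\tilde p}\Big)\log r-C\Big],$$

with $C$ independent of $r$, $L$ and $A$. Choose $\tilde p$ large, and then $r$ large. ∎

### A.3 Lower Bound for Orders Below One

By monotonicity we may assume $1/2<\alpha<1$. The network will superpose all ways of routing values to the leaves.

Let $\mathcal F$ be the set of nonempty subsets of $[P]$, and put $n=\lfloor r/4^P\rfloor$. A hidden channel is a triple $(y,f,z)\in[n]\times\mathcal F\times\mathcal F$, and a leaf index is a pair $(y,z)$. Generate these downwards as follows.

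- The *flags* $f_v$ are independent and uniform.
- The root has a uniform $y$ and a fixed $z$.
- Children listed in $f_v$ copy $y_v$. The other children receive fresh uniform values.
- The first child has $z=f_v$, and the second has $z=z_v$. Any others have a fixed $z$.

The children determine the triple of their parent, so the leaves determine everything. Take the square roots of the transition probabilities as weights, and the square root of the law at the root as $g$. Then $\psi$ is the entrywise square root of the law of the leaves.

Fix $(A,B)$ and assign types upwards, in the manner of Fitch (1971). A leaf has the type of its side. A node with children of both types $A$ and $B$ is a *junction* and has type $0$. A node whose children all have type $0$ has type $0$. Any other node takes the one nonzero type among its children.

A path from $A$ to $B$ must contain a junction, since otherwise types $A$ and $B$ would propagate to two children of its top node. So the number $m$ of junctions is at least $\kappa(A)$. There are at most $2m$ nodes of type $0$. Call these nodes and their parents *special*.

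Prescribe the flags of the special nodes. A junction lists one child of type $A$ and one of type $B$. Every other special node lists a single child of its own type. Each $z_v$ is a constant or the flag of one ancestor. By prescribing at most $4m$ further flags, we also fix $z$ at all special nodes. The resulting event $\mathcal E$ has probability at least $2^{-8Pm}$.

On $\mathcal E$, the leaves in $A$ determine $(y,z)$ at every node of type $A$, by induction. At a special node, $z$ is fixed and $y$ is copied to a child of type $A$. At any other hidden node of type $A$, all children have type $A$. The same holds for $B$. Hence each side determines the $y$ values of all junctions.

Given flags in $\mathcal E$, these $m$ values are independent and uniform. Indeed, a node of type $0$ can inherit its value only from a non-junction parent of type $0$, which copies to no other child.

Let $\phi$ be the restriction of $\psi$ to $\mathcal E$. Its matricization is block diagonal, with $n^m$ blocks of equal Euclidean norm. Hence $\|\phi\|_\infty\le n^{-m/2}\|\phi\|_2$. Hölder's inequality and interpolation give

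$$\|\phi\|_2^2=\langle\psi,\phi\rangle\le\|\psi\|_{2\alpha}\,\|\phi\|_2\,n^{-m(1-\alpha)/(2\alpha)}.$$

Since $\|\phi\|_2^2=\Pr(\mathcal E)$, we obtain

$$S_\alpha(A)\ge m\Big(\log n-\frac{8P\alpha\log2}{1-\alpha}\Big).$$

The bracket is $\log r-O(1)$, and $m\ge\kappa(A)$. This completes the proof of theorem 3. ∎

### A.4 Removing Either Restriction

**Proof (of claim 4).** We treat the tree as a resistor network over the field $\mathbb F$ with $2^m$ elements. Give each $c\ne o$ a nonzero conductance $\omega_c$. A channel is a pair $(V,I)\in\mathbb F^2$. At a hidden node $v$, place the indicator tensor of the equations

$$V_v=V_c+I_c/\omega_c\ \text{ for every child }c,\qquad I_v=\sum_cI_c .$$

Take $g$ to be the indicator of $I_o=0$. This TN is nonnegative and has bond dimension $r$.

Let $\chi$ be a nontrivial additive character of $\mathbb F$, which takes values $\pm1$. The indicator of the current equation is $|\mathbb F|^{-1}\sum_s\chi(sI_v)\prod_c\chi(sI_c)$. Each node tensor is thus a sum of $r$ real rank-one tensors, indexed by $(V_v,s)$. Equivalently, it is a $\delta$ tensor with a real matrix on each leg. Multiplying the matrices that meet on an edge gives a signed ConvAC of width $r$.

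Suppose the weighted Laplacian restricted to the hidden nodes is invertible. Then $\psi$ is the indicator of the $N$-dimensional space $\mathcal C=\{(V,\Lambda V)\}$, where $\Lambda$ is the symmetric Schur complement of the Laplacian onto the leaves.

Let $\mathcal C_A$ and $\mathcal C_B$ be its subspaces supported on $A$ and on $B$. With $\rho=\operatorname{rank}\Lambda_{A,B}$, their dimensions are $|A|-\rho$ and $|B|-\rho$. The matricization consists of equal all-ones blocks on disjoint rows and columns, one for each coset of $\mathcal C_A\oplus\mathcal C_B$ in $\mathcal C$. There are $|\mathbb F|^{2\rho}=r^\rho$ blocks, so $S_\alpha(A)=\rho\log r$ for every $\alpha$.

It remains to arrange $\rho\ge\kappa(A)$ for all $A$. Regard the conductances as indeterminates over $\mathbb F_2$. Take $\kappa(A)$ disjoint paths from $A$ to $B$, and attach all other hidden nodes to them as pendant trees. Set the conductances of the unused edges to zero.

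The hidden Laplacian then has nonzero determinant, since by the matrix-tree theorem it is a nonempty sum of distinct monomials. Moreover, $\Lambda_{A,B}$ has one nonzero entry per path, namely its series conductance, and these entries lie in distinct rows and columns. Thus some minor of order $\kappa(A)$ is a nonzero rational function of the conductances.

There are finitely many partitions. For large $m$, we can therefore choose nonzero conductances in $\mathbb F$ at which the determinant and all these minors are nonzero. ∎
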